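# Sinkhorn Geometry Forgets Its Ground Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian of the Sinkhorn divergence defines a Riemannian distance $\mathsf d_\varepsilon$ between probability measures whenever the Gibbs kernel of the ground cost is positive definite. We determine its limit as the regularization $\varepsilon$ vanishes, for translation-invariant costs under a growth condition. These include all powers $|x-y|^p$ with $0<p\le 2$. The divergence tends to the optimal transport cost, but the rescaled distance always approaches a *quadratic* Wasserstein distance, uniformly and at a polynomial rate. The ground cost survives only through the covariance of its Gibbs kernel. For the cost $|x-y|$ in dimension $d$, we obtain $\sqrt\varepsilon\,\mathsf d_\varepsilon\to W_2/\sqrt{2d+2}$. The proof splits the Onsager operator into a transport part and a kernel reaction part, as in interaction-force transport, and controls their sum by a correlation inequality.

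## 1 Introduction

Entropic regularization made optimal transport practical in machine learning [Cuturi, 2013]. Its debiased form, the Sinkhorn divergence $S_\varepsilon$, is now a standard loss between distributions [Genevay et al., 2018; Feydy et al., 2019]. Lavenant et al. [2024] showed that the Hessian of $S_\varepsilon$ is a Riemannian metric tensor, with a geodesic distance $\mathsf d_\varepsilon$. Their construction admits any cost $c$ for which $e^{-c/\varepsilon}$ is a positive definite universal kernel. The geometry has since been used for gradient flows [Hardion and Lavenant, 2025] and inference [Saidi et al., 2026], and studied numerically [Lavenant et al., 2026].

Which geometry does $\mathsf d_\varepsilon$ approximate when $\varepsilon$ is small? For example, the cost $|x-y|$ gives $S_\varepsilon\to W_1$, but $W_1$ has no Riemannian structure that could serve as the limit. The comparison estimates of Lavenant et al. [2024] do not help, because their constants blow up as $\varepsilon\to0$.

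Existing work on this limit concerns the quadratic cost. Mordant and Xu [2026] treat the tensor at finitely supported measures, and [arXiv:2612.40317] treats measures with a density. We know of no result for non-smooth costs. For these, pointwise convergence of tensors cannot give the answer: a single particle cannot move at all, and the tensor at a Dirac mass can have the wrong limit (§4).

We answer the question using the idea behind the interaction-force transport (IFT) geometry of Gladin et al. [2024]. They add the Onsager operators of transport and of the maximum mean discrepancy (MMD), so that mass can be either moved or teleported. The Sinkhorn geometry turns out to be a sum of this kind. Our **contributions** are:

1. We write the Sinkhorn Onsager form as a transport form plus an MMD-type reaction form. We bound the sum by a variance, with constant one, at every measure (Theorem 3.2). This shows that concentrating mass never makes it cheaper to move.
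2. We prove that the rescaled distance approaches a quadratic Wasserstein distance, uniformly over all pairs of measures (Theorem 3.3). The quadratic cost is included, but our subject is the other costs.
3. We compute the limit for all admissible powers of norms and identify the limiting geodesics. Even the $\ell^1$ cost yields the Euclidean $W_2$ geometry.

**Notation.** The set $X\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\mathcal P(X)$ denotes its probability measures. For a positive definite matrix $A$, put $|v|_A^2=v\cdot A^{-1}v$. The 2-Wasserstein distance for this norm is $W_A$, and $W_2$ is the Euclidean one. We identify densities with measures. Constants $C$ may change from line to line and depend only on $X$, $d$ and the parameters $p,\Lambda$ below. We write $f\asymp g$ for $g/C\le f\le Cg$.

## 2 Background

### 2.1 Onsager forms and their sums

A Riemannian geometry on measures can be described by a quadratic form on test functions, its Onsager form. The speed of a curve is then the dual norm of $\dot\mu$. For the spherical IFT geometry, the form is
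$$\alpha\int|\nabla\phi|^2d\mu+\beta\min_{\lambda\in\mathbb R}\|\phi-\lambda\|_{\mathcal H}^2,$$
where $\mathcal H$ is a reproducing kernel Hilbert space (RKHS). Adding the forms amounts to an infimal convolution of the metric tensors. The second term permits teleportation along the segments $(1-t)\mu+t\nu$.

Limits of transport geometries built on jumps were studied by Gigli and Maas [2013] and Slepčev and Warren [2023]. Gladbach et al. [2020] showed that fine-scale oscillations can make such a limit smaller than $W_2$. From this literature we borrow the general plan: Hamilton–Jacobi subsolutions for the lower bound and smoothing for the upper bound. Two features are different here. The jump rates are defined implicitly by a Schrödinger system, and there is a reaction part at least as large as the transport part.

### 2.2 The Sinkhorn divergence and its distance

Let $\mathrm{OT}_\varepsilon(\mu,\nu)$ be the minimum of $\int c(x-y)\,d\gamma+\varepsilon\,\mathrm{KL}(\gamma|\mu\otimes\nu)$ over couplings $\gamma$, and set
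$$S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).$$
We normalize the Gibbs kernel as $k=e^{-c/\varepsilon}/\int_{\mathbb R^d}e^{-c/\varepsilon}$, which does not change the geometry. Let $\mathcal H$ be the RKHS of $k(x-y)$ on $X$. We use the following facts from Lavenant et al. [2024, §§3–5]; see also Hardion and Lavenant [2025, §3].

**(F1)** For each $\mu\in\mathcal P(X)$ there is a unique positive $b\in C(X)$ such that
$$b=k*a,\qquad a:=\mu/b.$$
It satisfies $\|b\|_{\mathcal H}=1$, and $\mu\mapsto b$ is a homeomorphism from the weak topology onto its image in $\mathcal H$. The optimal plan from $\mu$ to itself is $\gamma_\mu=k(x-y)\,a(dx)\,a(dy)$.

**(F2)** Let $K\phi=k*(\phi a)/b$, and let $\mathcal H_\mu$ be the RKHS with norm $\|\phi\|_{\mathcal H_\mu}=\|\phi b\|_{\mathcal H}$. Then $\langle\phi,K\psi\rangle_{\mathcal H_\mu}=\int\phi\psi\,d\mu$. On $\mathcal H_\mu$, the operator $K$ is compact, self-adjoint and nonnegative. Its largest eigenvalue is $1$, with the constants as its only eigenvectors. Moreover, $I+K$ is invertible on $C(X)$.

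**(F3)** A path $(\mu_t)$ is *admissible* if $t\mapsto b_t$ belongs to $H^1((0,1);\mathcal H)$. With $\xi=\dot b/b$, the metric tensor is
$$g_t=\frac\varepsilon2\big\langle\xi,(I+K)(I-K)^{-1}\xi\big\rangle_{\mathcal H_\mu}.$$
For fixed $\varepsilon$, it is comparable to $\|\dot b\|_{\mathcal H}^2$. The formula $\mathsf d_\varepsilon^2=\inf\int_0^1g_t\,dt$, over admissible paths with given endpoints, defines a geodesic metric on $\mathcal P(X)$.

## 3 Sinkhorn geometry for general costs

Throughout, $c:\mathbb R^d\to[0,\infty)$ is continuous and even, and satisfies two conditions.

**(C1)** The function $e^{-c/\varepsilon}$ is positive definite for every $\varepsilon>0$.

**(C2)** For some $p\in(0,2]$ and $\Lambda\ge1$,
$$c(z)\ge\Lambda^{-1}\log(1+|z|^p)\ \text{ for all }z,\qquad c(z)\le\Lambda|z|^p\ \text{ for }|z|\le1.$$

Condition (C1) is the positivity hypothesis on which the geometry rests, imposed at every $\varepsilon$. Condition (C2) fixes a length scale and makes $k$ integrable. We assume $\varepsilon\le\varepsilon_0(d,p,\Lambda)$, as specified in the appendix.

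Let $Z$ have density $k$, and define
$$\ell=\varepsilon^{1/p},\qquad A=A_\varepsilon=\ell^{-2}\,\mathbb E[ZZ^\top],\qquad \mathsf D_\varepsilon=\ell\sqrt{2/\varepsilon}\;\mathsf d_\varepsilon.$$
The eigenvalues of $A$ lie in $[1/C,C]$. The speed of a path for $\mathsf D_\varepsilon$ is $|\dot\mu|=\ell\sqrt{2g/\varepsilon}$.

### 3.1 Transport and reaction in the Sinkhorn tensor

For $\phi\in\mathcal H_\mu$, define
$$\mathcal E(\phi)=\frac12\int(\phi(x)-\phi(y))^2\,d\gamma_\mu,\qquad \mathcal R(\phi)=\|\phi\|_{\mathcal H_\mu}^2-\int\phi^2d\mu.$$
The form $\mathcal E$ describes transport by jumps along the self-transport plan. The form $\mathcal R$ is a variant of the spherical MMD form of §2.1, which in $\mathcal H_\mu$ would subtract $(\int\phi\,d\mu)^2$ instead.

**Proposition 3.1 (Splitting).** *We have $\mathcal R\ge\mathcal E\ge0$. Along an admissible path, put $\langle\dot\mu,\phi\rangle=\langle(I+K)\xi,\phi\rangle_{\mathcal H_\mu}$. Then, for almost every $t$,*
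$$|\dot\mu|=\ell\sup_{\substack{\phi\in\mathcal H_\mu\\ \text{nonconstant}}}\frac{\langle\dot\mu,\phi\rangle}{\sqrt{\mathcal E(\phi)+\mathcal R(\phi)}}.\tag{1}$$
*Every path that is $C^1$ in total variation is admissible, and for it $\langle\dot\mu,\phi\rangle=\int\phi\,d\dot\mu$.*

The main danger is that a path could arrange its mass at scale $\ell$ so as to make the denominator in (1) large. The next result rules this out.

**Theorem 3.2 (Variance bound).** *Let $u$ be bounded and continuous on $\mathbb R^d$, and let $\phi=k*u$. For every $\mu\in\mathcal P(X)$, we have $\phi\in\mathcal H_\mu$, $\|\phi\|_{\mathcal H_\mu}\le\|u\|_\infty$, and*
$$\mathcal E(\phi)+\mathcal R(\phi)\le\int\operatorname{Var}\big[u(x+Z)\big]\,d\mu(x).\tag{2}$$

The proof uses the duplicated-variable device from the correlation inequalities of Ginibre [1970]. A related inequality for lattice Gaussians is due to Regev and Stephens-Davidowitz [2017].

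### 3.2 Convergence analysis

For smooth $u$, the right side of (2) is close to $\ell^2\int\nabla u\cdot A\nabla u\,d\mu$. Up to the factor $\ell^2$, this is the Onsager form of $W_A$. Our main result states that $W_A$ is indeed the limit.

**Theorem 3.3 (Universal Wasserstein limit).** *Under (C1) and (C2), there is $\theta=\theta(d)>0$ such that*
$$\sup_{\mu,\nu\in\mathcal P(X)}\big|\mathsf D_\varepsilon(\mu,\nu)-W_{A_\varepsilon}(\mu,\nu)\big|\le C\varepsilon^{\theta/p}.$$

**Corollary 3.4 (Geodesics).** *Suppose $A_\varepsilon\to A_0$. As $\varepsilon\to0$, any sequence of constant-speed $\mathsf d_\varepsilon$-geodesics from $\mu$ to $\nu$ has a subsequence that converges, uniformly in time and in $W_2$, to a $W_{A_0}$-geodesic.*

The theorem rests on three estimates.

**Lower bound.** Inequality (2) holds at every measure, so it controls every path.

**Proposition 3.5.** *For all $\mu,\nu\in\mathcal P(X)$, we have $W_A(\mu,\nu)^2\le\mathsf D_\varepsilon(\mu,\nu)^2+C\ell^{1/2}$.*

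**Upper bound for arbitrary measures.** Atoms may be unable to move. We therefore first teleport the mass to a slowly varying density, and then transport that density.

**Proposition 3.6.** *For all $\mu,\nu\in\mathcal P(X)$, we have $\mathsf D_\varepsilon(\mu,\nu)\le C\,(W_2(\mu,\nu)+\ell)$.*

**Upper bound for regular densities.** Here the constant is sharp. The reaction form supplies a factor of two through $\mathcal E+\mathcal R\ge2\mathcal E$.

**Proposition 3.7.** *Let $L\ge1$. Let $\rho$ be a probability density on $X$ with $1/L\le\rho\le L$ and $\operatorname{Lip}\rho\le L$. Let $m$ be a vector field with $\|m\|_{C^2(\mathbb R^d)}\le L$, supported at distance at least $1/L$ from $\mathbb R^d\setminus X$. The speed of $\dot\mu=-\operatorname{div}m$ at $\mu=\rho$ satisfies*
$$|\dot\mu|\le\Big(\int_X\frac{|m|_A^2}{\rho}\Big)^{1/2}+CL^{M}\ell^{1/4},$$
*where $M$ is an absolute constant.*

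## 4 Examples

**Powers of norms.** Let $c(z)=\|z\|^p$ satisfy (C1), and let $B$ be the unit ball of the norm. Integrating over level sets gives
$$A_\varepsilon=\frac{\Gamma(1+(d+2)/p)}{\Gamma(1+d/p)}\cdot\frac1{|B|}\int_Bzz^\top dz,$$
which does not depend on $\varepsilon$. The limit thus replaces $B$ by its ellipsoid of inertia and the exponent $p$ by $2$. In particular, for $0<p\le2$,
$$c(z)=|z|^p:\qquad \varepsilon^{\frac1p-\frac12}\,\mathsf d_\varepsilon\to\Big(\frac{d\,\Gamma(d/p)}{2\,\Gamma((d+2)/p)}\Big)^{1/2}W_2.$$
For $p=1$ this reads $\sqrt\varepsilon\,\mathsf d_\varepsilon\to W_2/\sqrt{2d+2}$. For $c(z)=\|z\|_1$ we have $A=2I$, so $\sqrt\varepsilon\,\mathsf d_\varepsilon\to W_2/2$.

**A robust cost.** For $c(z)=\log(1+|z|^2)$, dominated convergence gives $A_\varepsilon\to I/2$. Hence $\mathsf d_\varepsilon\to W_2$, although the cost grows only logarithmically.

**Particles cannot move.** The functions $b$ associated with $\delta_x$ and $\delta_y$ are at squared distance $2(1-e^{-c(x-y)/\varepsilon})$ in $\mathcal H$. For fixed $\varepsilon$, this is of order $|x-y|^p$. So for $p<2$, no nonconstant path of Dirac masses is admissible.

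**The tensor has the wrong limit at an atom.** Take $X=[-1,1]$, $c(z)=|z|$ and $\mu=\delta_0$. The RKHS of $e^{-|x-y|/\ell}$ has squared norm
$$\frac1{2\ell}\int_{-1}^1(f^2+\ell^2f'^2)+\frac12\big(f(-1)^2+f(1)^2\big).$$
Substituting $f=\phi\,e^{-|x|/\ell}$ with $\phi\in C^1$ gives $\mathcal E(\phi)=0$ and
$$\ell^{-2}\mathcal R(\phi)=\frac1{2\ell}\int_{-1}^1\phi'(x)^2e^{-2|x|/\ell}dx\longrightarrow\frac12\phi'(0)^2.$$
The Onsager form of $W_A$ at $\delta_0$ is $2\phi'(0)^2$, four times larger. The distances converge nevertheless, because a path can spread its mass before moving it.

## 5 Discussion

For $p<2$, taking the Hessian of the Sinkhorn divergence does not commute with letting $\varepsilon\to0$. The divergence recovers the chosen transport cost. Its Riemannian geometry retains only a scale and a covariance matrix, so a robust or anisotropic ground cost still leads to a Euclidean-type $W_2$ geometry.

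We have not optimized the exponent $\theta$, and (C2) excludes bounded costs. Our result concerns distances and geodesics. Convergence of the associated gradient flows for non-smooth costs is a separate question, since the last example shows that a concentrated measure can have lower mobility than the limit predicts.

## A Appendix: proofs

**Kernel estimates.** By (C1) and Schoenberg [1938], there is a map $\iota$ into a real Hilbert space with $\iota(0)=0$ and $c(x-y)=\|\iota(x)-\iota(y)\|^2$. Consequently,
$$c(z+z')\le\tfrac54c(z)+5c(z').$$
Put $q=e^{-c/\varepsilon}$, $\langle z\rangle=(1+|z|^2/\ell^2)^{1/2}$ and $N=d+4$. Choose $\varepsilon_0$ with $\varepsilon_0^{1/p}\le1/2$ and $p/(\Lambda\varepsilon_0)\ge4N$. Since $\varepsilon^{-1}\log(1+\varepsilon s)$ decreases in $\varepsilon$, condition (C2) gives
$$\begin{aligned}
q(z)&\ge1/C&&\text{for }|z|\le2\ell,\\
q(z)&\le C\langle z\rangle^{-4N}&&\text{for all }z,\\
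q(z+z')&\ge q(z)^{5/4}/C&&\text{for }|z'|\le\ell.
\end{aligned}\tag{3}$$
It follows that $k\asymp\ell^{-d}q$, that $\mathbb E|Z|^j\le C\ell^j$ for $j\le4$, and that $I/C\preceq A\preceq CI$. Convexity gives $|X\cap B(y,\ell)|\asymp\ell^d$ for $y\in X$.

The kernel is universal on $X$, as §2.2 requires. Indeed, $\hat k>0$ near the origin. A signed measure on $X$ with zero energy therefore has an entire Fourier transform that vanishes near the origin, so the measure is zero.

**Proof of Proposition 3.1.** By (F2),
$$\mathcal R(\phi)=\langle\phi,(I-K)\phi\rangle_{\mathcal H_\mu},\qquad\mathcal E(\phi)=\langle\phi,(K-K^2)\phi\rangle_{\mathcal H_\mu}.$$
Thus $\mathcal R-\mathcal E=\|(I-K)\phi\|_{\mathcal H_\mu}^2\ge0$, and $\mathcal E+\mathcal R$ is the form of $I-K^2$. Since $\|b_t\|_{\mathcal H}=1$, the function $\xi$ is orthogonal to the constants. The squared supremum in (1) is therefore
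$$\langle(I+K)\xi,(I-K^2)^{-1}(I+K)\xi\rangle_{\mathcal H_\mu}=2g/\varepsilon.$$

Now let $\mu_t$ be $C^1$ in total variation. The derivative of $b\mapsto b-k*(\mu/b)$ is $f\mapsto b\,(I+K)(f/b)$, which is invertible on $C(X)$. By the implicit function theorem, $b_t$ is $C^1$ in $C(X)$. Hence $a_t$ is $C^1$ in total variation, and $b_t=k*a_t$ is $C^1$ in $\mathcal H$. Finally,
$$\int\phi\,d\dot\mu=\int\phi b\,d\dot a+\int\phi\dot b\,da=\langle\phi,\xi\rangle_{\mathcal H_\mu}+\langle\phi,K\xi\rangle_{\mathcal H_\mu}.\qquad\square$$

By reparametrization, the $\mathsf D_\varepsilon$-distance between the endpoints of such a path is at most $\int_0^1|\dot\mu|\,dt$.

**Proof of Theorem 3.2.** Put $j(x)=\iota(x)+\iota(-x)$. Polarization gives
$$\langle j(x),j(y)\rangle=2c(x)+2c(y)-c(x-y)-c(x+y).$$
Hence
$$q(x-y)\,q(x+y)=q(x)^2q(y)^2\exp\big(\langle j(x),j(y)\rangle/\varepsilon\big),$$
which is a positive definite kernel in $(x,y)$. Translating both variables by $s/2$ shows that
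$$\Phi_s(x,y)=k(x-y)\,k(x+y-s)$$
is positive definite for every $s\in\mathbb R^d$. Note that $\int\Phi_s(x,y)\,ds=k(x-y)$.

Let $\sigma$ be a finitely supported signed measure on $X$. Substituting $z=s-x-y$ in $\phi(x)=\int u(x+z)k(z)\,dz$ yields
$$\int\phi b\,d\sigma=\int\!\!\iint\Phi_s(x,y)\,\sigma(dx)\;u(s-y)\,a(dy)\;ds.$$
Apply Cauchy–Schwarz first for the kernel $\Phi_s$, and then in $s$. We obtain
$$\Big|\int\phi b\,d\sigma\Big|^2\le Q\iint k(x-x')\,\sigma(dx)\,\sigma(dx'),$$
where
$$\begin{aligned}
Q&=\int\!\!\iint\Phi_s(y,y')\,u(s-y)\,u(s-y')\,a(dy)\,a(dy')\,ds\\
&=\int\mathbb E\big[u(y+Z)\,u(y'+Z)\big]\,d\gamma_\mu(y,y').
\end{aligned}$$
By the standard membership criterion for an RKHS, $\phi b\in\mathcal H$ and $\|\phi\|_{\mathcal H_\mu}^2\le Q\le\|u\|_\infty^2$. Therefore
$$\mathcal E(\phi)+\mathcal R(\phi)=\|\phi\|_{\mathcal H_\mu}^2-\int\phi(y)\phi(y')\,d\gamma_\mu\le\int\operatorname{Cov}\big[u(y+Z),u(y'+Z)\big]\,d\gamma_\mu.$$
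A covariance is at most the average of the two variances, and both marginals of $\gamma_\mu$ equal $\mu$. This proves (2). $\square$

**Proof of Proposition 3.5.** *Step 1: a test function.* Let $W=W_A(\mu,\nu)$. Kantorovich duality gives functions $\chi,\psi_0$ on $X$, bounded by $C$, with
$$\chi(x)-\psi_0(y)\le\tfrac12|x-y|_A^2,\qquad\int\chi\,d\nu-\int\psi_0\,d\mu=\tfrac12W^2.$$
For $y\in\mathbb R^d$, define
$$\psi(y)=\max\Big\{\sup_{x\in X}\big[\chi(x)-\tfrac12|x-y|_A^2\big],\ \inf_X\psi_0\Big\}.$$
Then $\|\psi\|_\infty+\operatorname{Lip}\psi\le C$, and $\psi\le\psi_0$ on $X$.

The Hopf–Lax function $U(t,x)=\inf_y\{\psi(y)+|x-y|_A^2/(2t)\}$ is bounded and Lipschitz in $(t,x)$. It solves $\partial_tU+\frac12\nabla U\cdot A\nabla U=0$ almost everywhere, with $U(0,\cdot)=\psi$ and $U(1,\cdot)\ge\chi$ on $X$.

Mollify $U$ at scale $r=\ell^{1/2}$, in space and forward in time, to obtain $u$. By Jensen's inequality,
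$$\partial_tu+\tfrac12\nabla u\cdot A\nabla u\le0.$$
Also $|u-U|\le Cr$, the first derivatives of $u$ are bounded by $C$, and its second derivatives by $C/r$. Set $\phi_t=k*u_t$. Taylor's formula gives
$$\ell^{-2}\operatorname{Var}[u_t(x+Z)]\le\nabla u_t\cdot A\nabla u_t+C\ell/r,\qquad|\partial_t\phi_t-\partial_tu_t|\le C\ell/r.$$

*Step 2: differentiation along a path.* Let $(\mu_t)$ be an admissible path from $\mu$ to $\nu$. For $\phi=\phi_t$,
$$\int\phi\,d(\mu_s-\mu_t)=\big\langle\phi b_t+k*(\phi a_s),\ b_s-b_t\big\rangle_{\mathcal H}.$$
By Theorem 3.2, $\|\phi b_t\|_{\mathcal H}\le\|u\|_\infty$. Moreover, $\|k*(\phi a_s)\|_{\mathcal H}^2=\int\phi(x)\phi(y)\,d\gamma_{\mu_s}\le\|u\|_\infty^2$. By (F1), $k*(\phi a_s)$ is continuous in $s$.

It follows that $F(t)=\int\phi_t\,d\mu_t$ is absolutely continuous, with
$$F'=\int\partial_t\phi_t\,d\mu_t+\langle\dot\mu_t,\phi_t\rangle\quad\text{almost everywhere}.$$
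Using (1), Young's inequality, (2) and Step 1,
$$F'\le\frac12|\dot\mu_t|^2+\int\Big(\partial_t\phi_t+\frac1{2\ell^2}\operatorname{Var}[u_t(x+Z)]\Big)d\mu_t\le\frac12|\dot\mu_t|^2+C\ell/r.$$
On the other hand, $F(1)-F(0)\ge\frac12W^2-C(r+\ell)$. Integrate in time and minimize over paths. $\square$

**Two local estimates.** Fix $\mu\in\mathcal P(X)$ and $y\in X$, and let $B=X\cap B(y,\ell)$. By (3), $b\ge a(B)/(C\ell^d)$ on $B$. Integrating against $a$ gives
$$a(B)^2\le C\ell^d\mu(B).\tag{4}$$

For $\phi\in C(X)$, define
$$\begin{aligned}
G(y)^2&=\frac1{b(y)}\int(\phi(y)-\phi(z))^2k(y-z)\,a(dz),\\
O(y,y')&=\int\min\{k(y-z),k(y'-z)\}\,a(dz).
\end{aligned}$$
Then $\int G^2d\mu=2\mathcal E(\phi)$. Integrate $(\phi(y)-\phi(y'))^2\le2(\phi(y)-\phi(z))^2+2(\phi(y')-\phi(z))^2$ against the measure that defines $O$. This gives
$$O(y,y')\,(\phi(y)-\phi(y'))^2\le2b(y)G(y)^2+2b(y')G(y')^2.\tag{5}$$

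**Proof of Proposition 3.6.** For $x,y\in X$, define the Markov kernel
$$\kappa(x,y)=\frac{\langle x-y\rangle^{-N}}{\int_X\langle x-y'\rangle^{-N}dy'}.$$
It satisfies $\kappa(x,y)\asymp\ell^{-d}\langle x-y\rangle^{-N}$ and $|\nabla_x\kappa|\le C\kappa/\ell$. Let $\rho=\rho^\mu=\int\kappa(x,\cdot)\,d\mu(x)$. For $y,y'\in X$,
$$\rho(y')\le C\langle y-y'\rangle^N\rho(y),\qquad\mu(B(y,\ell))\le C\ell^d\rho(y).\tag{6}$$
In Steps 1–4, the objects $a,b,G,O,\mathcal E$ belong to $\mu_t=(1-t)\mu+t\rho$, where $0<t\le1$.

*Step 1: bounds on $b$.* By (4) and (6), $a(B(y,\ell))\le C\ell^d\sqrt{\rho(y)}$. Cover $X$ by balls of radius $\ell$ centered at a maximal $\ell$-separated set $(y_i)$. Then (3) and (6) give
$$\ell^{-d}\int q(y-z)^{1/2}a(dz)\le C\sum_i\langle y-y_i\rangle^{-2N+N/2}\sqrt{\rho(y)}\le C\sqrt{\rho(y)}.\tag{7}$$
In particular, $b\le C\sqrt\rho$. Hence $a\ge t\rho/b\ge t\sqrt\rho/C$ as measures, and so $b\ge t\sqrt\rho/C$.

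*Step 2: overlap of neighbors.* Let $|y-y'|\le\ell$. The last bound in (3) gives
$$O(y,y')\ge C^{-1}\ell^{-d}\int q(y-z)^{5/4}a(dz).$$
Since $q=(q^{5/4})^{2/3}(q^{1/2})^{1/3}$, Hölder's inequality and (7) yield $b(y)\le C\,O(y,y')^{2/3}\rho(y)^{1/6}$. By Step 1,
$$O(y,y')\ge C^{-1}b(y)\Big(\frac{b(y)}{\sqrt{\rho(y)}}\Big)^{1/2}\ge C^{-1}\sqrt t\;b(y).$$
The same bound holds with $b(y')$. Thus (5) implies
$$|\phi(y)-\phi(y')|\le Ct^{-1/4}\big(G(y)+G(y')\big)\qquad\text{for }|y-y'|\le\ell.\tag{8}$$

*Step 3: chaining.* Fix $x\in X$, and let $X_n=\{y\in X:(n-1)\ell<|y-x|\le n\ell\}$. For $y\in X_n$, put $y_j=x+\frac jn(y-x)$. Then $y_j\in X_j$ for $1\le j\le n$, and (8) gives
$$|\phi(x)-\phi(y)|\le Ct^{-1/4}\Big(G(x)+\sum_{j=1}^nG(y_j)\Big).$$
We now integrate against $\kappa(x,y)\,dy$, using three facts:

- $\kappa(x,\cdot)\asymp\ell^{-d}n^{-N}$ on $X_n$;
- $\int_{X_n}G(y_j)\,dy\le(n/j)^d\int_{X_j}G$, by a change of variables;
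- $\sum_{n\ge j}n^{d-N}j^{-d}\le Cj^{1-N}$.

The sum over $j$ therefore contributes at most $C\int G(y)\langle x-y\rangle\kappa(x,y)\,dy$. Since $\int\langle x-y\rangle^2\kappa(x,y)\,dy\le C$, Cauchy–Schwarz gives
$$\int|\phi(x)-\phi(y)|\,\kappa(x,y)\,dy\le Ct^{-1/4}\big(G(x)+\bar G(x)\big),\tag{9}$$
where $\bar G(x)^2=\int G(y)^2\kappa(x,y)\,dy$.

*Step 4: teleportation.* We have $(1-t)\int G^2d\mu\le2\mathcal E(\phi)$ and $t\int\bar G^2d\mu=t\int G^2\rho\le2\mathcal E(\phi)$. Integrating (9) against $\mu$ gives
$$\Big|\int\phi\,d(\rho-\mu)\Big|\le Ct^{-1/4}\big((1-t)^{-1/2}+t^{-1/2}\big)\sqrt{\mathcal E(\phi)}.$$
The factor is integrable over $t\in(0,1)$. Hence (1) gives $\mathsf D_\varepsilon(\mu,\rho^\mu)\le C\ell$.

*Step 5: transport.* Let $\sigma$ be a $W_2$-optimal plan from $\mu$ to $\nu$. Put $x_s=(1-s)x_0+sx_1$ and $\rho_s=\int\kappa(x_s,\cdot)\,d\sigma$. This path is $C^1$ in total variation and joins $\rho^\mu$ to $\rho^\nu$. Estimate (9) applies at each $\rho_s$, with $t=1$.

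Given $x\in X$, choose $x'\in X\cap B(x,\ell)$ at which $G^2$ is at most its average over that set. Then $G(x')\le C\bar G(x)$ and $\kappa(x',\cdot)\asymp\kappa(x,\cdot)$. Since $\int\nabla_x\kappa(x,y)\,dy=0$, applying (9) at $x'$ gives
$$\Big|\int\phi(y)\nabla_x\kappa(x,y)\,dy\Big|\le\frac C\ell\int|\phi(y)-\phi(x')|\,\kappa(x,y)\,dy\le\frac C\ell\,\bar G(x).$$
Therefore
$$\Big|\int\phi\,\dot\rho_s\Big|\le\frac C\ell\,W_2(\mu,\nu)\Big(\int G^2\rho_s\Big)^{1/2}=\frac C\ell\,W_2(\mu,\nu)\sqrt{2\mathcal E(\phi)}.$$
By (1), $\mathsf D_\varepsilon(\rho^\mu,\rho^\nu)\le CW_2(\mu,\nu)$. The triangle inequality completes the proof. $\square$

**Proof of Proposition 3.7.** Write $C_L$ for constants of the form $CL^M$ with $M$ absolute.

*Step 1: the scaling function is close to $\sqrt\rho$.* The bound (4) and the covering used for (7) give $b\le C_L$. Hence $a=\rho/b\ge1/C_L$, then $b=k*a\ge1/C_L$, and finally $a\le C_L$.

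Put $\tilde a=\sqrt\rho\,\mathbf 1_X$ and $\tilde b=k*\tilde a$. Positive definiteness gives $\int_X(a-\tilde a)(b-\tilde b)\ge0$. Substituting $a-\tilde a=(\tilde a/b)(\tilde a-b)$ and applying Cauchy–Schwarz, we find
$$\int_X\frac{\tilde a}b(b-\tilde a)^2\le\int_X\frac{\tilde a}b(\tilde b-\tilde a)^2.$$
For $x\in X$, we have $|\tilde b-\tilde a|(x)\le C_L\big(\ell+\mathbb P(x+Z\notin X)\big)$. Since $X$ is a convex body, $\int_X\mathbb P(x+Z\notin X)\,dx\le C\,\mathbb E|Z|\le C\ell$. Thus $\beta=|b-\sqrt\rho|$ satisfies
$$\|\beta\|_{L^2(X)}\le C_L\ell^{1/2}.\tag{10}$$

*Step 2: a Poincaré inequality.* For $|y-y'|\le\ell$, we have $O(y,y')\ge1/C_L$. So (5) gives $|\phi(y)-\phi(y')|\le C_L(G(y)+G(y'))$.

Join $x$ and $y$ by $n=\lceil\operatorname{diam}X/\ell\rceil$ equal steps $y_j$. Changing variables in whichever of $x,y$ has coefficient at least $1/2$ gives $\iint G(y_j)\,dx\,dy\le2^d|X|\int_XG$. Summing over $j$,
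$$\iint_{X\times X}|\phi(x)-\phi(y)|\,dx\,dy\le C_L\ell^{-1}\sqrt{\mathcal E(\phi)}.\tag{11}$$

*Step 3: a jump flux.* Put $\Sigma=\ell^2A$ and
$$J(x,y)=k(y-x)\,(y-x)\cdot\Sigma^{-1}m(x).$$
Then $\iint_{X\times X}(\phi(y)-\phi(x))J(x,y)\,dx\,dy=\int_X\phi\,\Delta$, where
$$\Delta(y)=\int_XJ(x,y)\,dx-\int_XJ(y,x)\,dx.$$
By Taylor's formula, the first integral is $\mathbb E[Z\cdot\Sigma^{-1}m(y-Z)]=-\operatorname{div}m(y)+O(C_L\ell)$. The second would vanish if taken over $\mathbb R^d$, because $k$ is even. By the support condition on $m$, its absolute value is at most
$$C_L\ell^{-2}\,\mathbb E\big[|Z|\mathbf 1_{\{|Z|\ge1/L\}}\big]\le C_L\ell.$$
Hence $R=\Delta+\operatorname{div}m$ satisfies $|R|\le C_L\ell$ and $\int_XR=0$. By (11),
$$\Big|\int\phi R\Big|\le C_L\sqrt{\mathcal E(\phi)}.\tag{12}$$

Next, Cauchy–Schwarz gives
$$\Big|\int\phi\,\Delta\Big|^2\le2\mathcal E(\phi)\iint_{X\times X}\frac{k(y-x)\big((y-x)\cdot\Sigma^{-1}m(x)\big)^2}{a(x)a(y)}\,dx\,dy.$$
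Step 1 and the Lipschitz bound on $\rho$ imply
$$\frac1{a(x)a(y)}\le\frac1{\rho(x)}+C_L\big(\beta(x)+\beta(y)+|x-y|\big).$$
Use $\mathbb E(Z\cdot\Sigma^{-1}m)^2=\ell^{-2}|m|_A^2$ for the main term, and (10) for the others. The double integral is then at most
$$\ell^{-2}\Big(\int_X\frac{|m|_A^2}\rho+C_L\ell^{1/2}\Big).$$
Combining this with (12), the inequality $\mathcal E+\mathcal R\ge2\mathcal E$, and (1) proves the claim. $\square$

**Proof of Theorem 3.3.** Proposition 3.5 gives $W_A\le\mathsf D_\varepsilon+C\ell^{1/4}$.

For the other direction, translate $X$ so that $B(0,2\varrho)\subset X$ for some $\varrho>0$. For $0<r\le1/2$, let $\eta_r$ be a standard mollifier supported in $B(0,r\varrho)$. Let $\sigma$ be a $W_A$-optimal plan from $\mu$ to $\nu$, and put $x_s=(1-s)x_0+sx_1$. Define
$$\begin{aligned}
\rho_s(y)&=(1-r^2)\int\eta_r\big(y-(1-r)x_s\big)\,d\sigma+\frac{r^2}{|X|},\qquad y\in X,\\
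m_s(y)&=(1-r^2)(1-r)\int(x_1-x_0)\,\eta_r\big(y-(1-r)x_s\big)\,d\sigma.
\end{aligned}$$
Then $\dot\rho_s=-\operatorname{div}m_s$, and Cauchy–Schwarz gives $\int|m_s|_A^2/\rho_s\le W_A(\mu,\nu)^2$.

By convexity, $m_s$ is supported at distance at least $r\varrho$ from the complement of $X$. So Proposition 3.7 applies with $L=Cr^{-d-2}$. Moreover, $W_2(\mu,\rho_0)+W_2(\nu,\rho_1)\le Cr$. Using Proposition 3.6 for the two end pieces,
$$\mathsf D_\varepsilon(\mu,\nu)\le W_A(\mu,\nu)+Cr^{-M(d+2)}\ell^{1/4}+C(r+\ell).$$
Take $r=\ell^\theta/2$ with $\theta=1/\big(4+4M(d+2)\big)$. $\square$

**Proof of Corollary 3.4.** Constant-speed geodesics satisfy $\mathsf D_\varepsilon(\mu_s^\varepsilon,\mu_t^\varepsilon)=|t-s|\,\mathsf D_\varepsilon(\mu,\nu)$. By Theorem 3.3,
$$W_{A_0}(\mu_s^\varepsilon,\mu_t^\varepsilon)\to|t-s|\,W_{A_0}(\mu,\nu)\quad\text{uniformly in }s,t.$$
The space $(\mathcal P(X),W_{A_0})$ is compact. The Arzelà–Ascoli argument therefore gives a uniformly convergent subsequence, and its limit is a constant-speed geodesic. $\square$
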